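\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{\bf The exact price of adaptive group membership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When group membership does not react to the responses, limit theorems proved for fixed sample sizes remain true for random ones. We ask how much of this guarantee a rule can keep if it learns its allocation from the responses. We measure the loss by the largest rejection probability of a test that has level $\alpha$ for all fixed sample sizes. For any number of groups, we find the exact asymptotic minimum of this quantity over regular rules with a given mean squared allocation error, and a rule that attains it. Rules that achieve the Cram\'er--Rao bound lose the guarantee completely. We also find the sharp rate at which membership probabilities may fluctuate without endangering any consistency theorem.
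\end{abstract}

\section{Introduction}\label{intro}

\citet{Shin2026} develops asymptotic theory for multiple samples whose group memberships are independent but need not be identically distributed. In that framework the sample sizes are independent of the samples. Limit theorems therefore pass from fixed to random sizes for arbitrary statistics, and the condition of \citet{Anscombe1952} never has to be checked. This independence is lost in some common situations:
\begin{enumerate}
\item A survey estimates the stratum variances as responses arrive, and steers towards Neyman allocation.
\item A trial pursues an estimated target allocation with the doubly adaptive biased coin of \citet{Hu2004}.
\item A trial pursues its target with the least possible asymptotic variance \citep{Hu2006}, using the efficient rules of \citet{Hu2009} or \citet{Baldi2026}.
\end{enumerate}
Existing theory for such rules treats one class of statistics at a time. Recent examples are the Hadamard differentiable functionals of \citet{Baldi2026} and the one-step estimators of \citet{Leiner2026}. We ask instead what can be guaranteed for \emph{all} statistics, and how accurately a rule can pursue its target while giving that guarantee.

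Let $\beta_n(\alpha)$ be the largest rejection probability, under a given rule, of a test that has level $\alpha$ for all fixed sample sizes. Our main result, Proposition \ref{frontier}, is the exact asymptotic trade-off between $\beta_n(\alpha)$ and the mean squared allocation error. Apart from an initial linear piece, the trade-off curve is a noncentral $\chi^2$ probability, and it is attained by adding to the estimated target a noise that is uniform on an ellipsoid. The efficient rules of scenario 3 have $\beta_n(\alpha)\to1$ for every $\alpha>0$. With two groups, holding every 5\% test to 10\% requires about $2.4$ times the minimal mean squared error.

The reverse problem, in which the statistic is fixed and the sample size rule is chosen adversarially, is treated by \citet{Aldous1978}, \citet{Proschan1995} and \citet{Graf2011}. The closest precedent for $\beta_n$ is the $p$-value correction function of \citet{Rogers2016}. They bound it for differentially private selection, and \citet{Neel2018} apply such bounds to adaptive data collection. Randomizing a selection to protect later inference is also the idea of \citet{Tian2018}, and uniform noise with an atom at zero solves a different, one-dimensional privacy problem in \citet{Geng2019}. We know of no earlier exact value or optimality result for $\beta_n$ under adaptive allocation. Proofs are collected in Appendix \ref{proofs}.

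\section{Framework}\label{framework}

There are $\xi\ge2$ groups, with response distributions $P^1,\ldots,P^\xi$ on a measurable space $M$. Unit $i$ is $Z_i=(Y_i,S_i)$, where $Y_i\in M$ is its response and $S_i\in\Xi:=\{1,\ldots,\xi\}$ is its group. The vector $N_n$ of sample sizes has entries $N_n^s:=\sum_{i\le n}I\{S_i=s\}$. Let $\mathcal F_i$ be generated by $Z_1,\ldots,Z_i$ and a random seed.

\begin{assumption}\label{adaptive}
(a) $P(Y_i\in A,S_i=s\mid\mathcal F_{i-1})=p_i^sP^s(A)$ for all $i\le n$, $s\in\Xi$ and measurable $A$, where the probability vector $p_i$ is a given function of $Z_1,\ldots,Z_{i-1}$ and the seed, and (b) $\min_sN_n^s\to\infty$ in probability.
\end{assumption}

We call these functions a \emph{rule}, and we allow them to depend on $n$. Independent membership is the case of nonrandom $p_i$.

A \emph{test} is a measurable function $F$ of $Z_1,\ldots,Z_n$, with values in $[0,1]$, that does not depend on the order of the units. Write $E_m$ for expectation when the samples are independent iid samples from $P^1,\ldots,P^\xi$ with fixed sizes $m=(m^1,\ldots,m^\xi)$ adding to $n$. For $\alpha\in(0,1)$, define
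\[
\beta_n(\alpha):=\sup\big\{EF:\ E_mF\le\alpha\text{ for all }m\big\},\qquad \bar\beta(\alpha):=\limsup_{n\to\infty}\beta_n(\alpha),
\]
where $E$ is expectation under the rule. The constraint says precisely that $F$ has level $\alpha$ under every independent membership. Hence $\beta_n(\alpha)\ge\alpha$, with equality for independent membership.

The function $\bar\beta$ decides which limit theorems survive. A \emph{statistic} $T_n$ is a measurable function of the unordered units, and possibly of an independent uniform variable, with values in a separable metric space. It \emph{converges for fixed sizes} if it converges, to one and the same limit, along every sequence of fixed sizes $m_n$ with $\min_sm_n^s\to\infty$.

\begin{proposition}\label{meaning}
(a) Every sequence of statistics that converges in probability to a constant for fixed sizes does so under the rule if and only if $\bar\beta(0+)=0$.

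(b) Every sequence of statistics that converges in distribution for fixed sizes has the same limit under the rule if and only if $\bar\beta(\alpha)=\alpha$ for all $\alpha$.

If $N_n/n\to f$ in probability for a constant $f$, the ``if'' statements only need convergence along those sizes for which $m_n/n\to f$.
\end{proposition}

The next result bounds $\beta_n$ by the distance of the rule from some independent membership. Nothing is assumed about how the rule uses the past.

\begin{proposition}\label{rate}
Let $q_1,q_2,\ldots$ be nonrandom probability vectors with all entries at least $\epsilon/\xi$, where $\epsilon\in(0,1)$. Put
\[
\delta_i:=\xi\max_s|p_i^s-q_i^s|,\qquad D_n:=\sum_{i=1}^n\frac{\delta_i}{(n-i+1)^{1/2}}.
\]

(a) For all $n$, $\alpha$ and $t\ge0$,
\[
\beta_n(\alpha)\le e\,(\alpha/e)^{\exp(-8t/\epsilon^2)}+P(D_n>t).
\]

(b) Suppose the rule does not depend on $n$. If $E\delta_i=O(i^{-1/2})$, then $\bar\beta(0+)=0$. If $E\delta_i=o(i^{-1/2})$, then $\bar\beta(\alpha)=\alpha$ for all $\alpha$.

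(c) Let $\xi=2$ and $P^1=P^2=N(0,1)$. For every nonincreasing sequence $\eta_i\in(0,1/4]$ that is not $O(i^{-1/2})$, some rule not depending on $n$ has $|p_i^1-1/2|\le\eta_i$ for all $i$ and $\bar\beta(\alpha)=1$ for all $\alpha$.
\end{proposition}

Thus, if the membership probabilities stay within the parametric rate of such $q_i$, every consistency statement, rate of convergence and asymptotic expansion in probability carries over from fixed sizes. No slower rate is enough. The proof of (a) uses the blanket decomposition of \citet{Balle2019}. That forgetting the order can hide dependence was shown for Markov chains by \citet{Bernardini2018}.

\section{Application to stratified sampling}\label{stratified}

We now consider rules that aim at an allocation depending on the unknown $P^s$. Put $d:=\xi-1$, and identify vectors of sizes or proportions with their first $d$ entries. Let $g$ be a Euclidean-valued function on $M$, let $\theta^s:=\int g\,dP^s$, and let the target be $f:=\rho(\theta^1,\ldots,\theta^\xi)$ for a known map $\rho$ into the probability vectors. Neyman allocation is an example, with $g(y)=(y,y^2)$. Writing $\dot\rho_s$ for the Jacobian of $\rho$ in $\theta^s$, define
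\[
\iota(y,s):=\frac{\dot\rho_s\,(g(y)-\theta^s)}{f_s},\qquad \Sigma:=\sum_{s=1}^\xi f_s\int\iota(y,s)\iota(y,s)^T\,dP^s(y).
\]

\begin{assumption}\label{target}
(a) $\int\lVert g\rVert^2dP^s<\infty$ and $f_s>0$ for all $s\in\Xi$, (b) $\rho$ is continuously differentiable near $(\theta^1,\ldots,\theta^\xi)$, and (c) $\Sigma$ is nonsingular.
\end{assumption}

This assumption is in force for the whole section. The matrix $\Sigma$ is the Cram\'er--Rao bound for the allocation proportions. With $\psi:=\Sigma^{-1/2}\iota$, set
\[
U_n:=n^{1/2}\Sigma^{-1/2}(N_n/n-f),\qquad G_n:=n^{-1/2}\sum_{i=1}^n\psi(Z_i).
\]
These are the standardized allocation error and, to first order, the standardized error of the plug-in estimate of $f$.

A rule that ignores the data and happens to guess $f$ must be excluded, which we do in the usual way. For $h\in\mathbb R^d$, perturb each $P^s$ by a density proportional to $1+\tanh(n^{-1/2}h^T\psi(\cdot,s))$. This moves the target by $n^{-1/2}\Sigma^{1/2}h+o(n^{-1/2})$. A rule is \emph{regular} if, under these perturbations, $U_n-h$ converges in distribution to a limit $U$ whose law does not depend on $h$. Its \emph{excess error} is $E\lVert U\rVert^2-d$. For two groups, excess error $w$ means an asymptotic mean squared error of $1+w$ times the Cram\'er--Rao bound.

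Let $\gamma$ be the standard normal distribution on $\mathbb R^d$. For a probability measure $\nu$ on $\mathbb R^d$ whose absolutely continuous part has density $v$, put $L_t:=\{v>t\}$ and
\begin{equation}\label{betanu}
\beta_\nu(\alpha):=1-\int_0^\infty\!\!\int_{\mathbb R^d}\big(\gamma(u-L_t)-\alpha\big)_+\,du\,dt.
\end{equation}

\begin{proposition}\label{lower}
(a) A rule is regular if and only if $(U_n-G_n,G_n)\rightsquigarrow\nu\otimes\gamma$ for some probability measure $\nu$. Its excess error is then $\int\lVert x\rVert^2d\nu(x)$.

(b) In that case, $\liminf_{n\to\infty}\beta_n(\alpha)\ge\beta_\nu(\alpha)$ for all $\alpha$.
\end{proposition}

Part (a) is the convolution theorem of \citet{Hajek1970} in this setting. We call $\nu$ the \emph{noise} of the rule. The bound in (b) is attained by the following \emph{dithered rule}, which does not use $\alpha$ or the unknown $P^s$.
\begin{enumerate}
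\item Sample $\lceil n^{3/4}\rceil$ units from each group, and compute the plug-in estimate $\tilde f$ of $f$.
\item Bring the size of each sample $s$ up to $\lfloor(n-n^{3/4})\tilde f_s\rfloor$. From all data so far, compute the plug-in estimates $\hat f$ and $\hat\Sigma$.
\item Draw $X\sim\nu$ independently. Bring the first $d$ sizes up to $\lfloor n\hat f+n^{1/2}\hat\Sigma^{1/2}X\rfloor$, rounded entrywise, and take the remaining units from group $\xi$.
\end{enumerate}
If a step is impossible or $\hat\Sigma$ is singular, the sample is completed arbitrarily.

\begin{proposition}\label{dither}
(a) For every $\nu$, the dithered rule is regular with noise $\nu$, and $\beta_n(\alpha)\to\beta_\nu(\alpha)$ for all $\alpha$.

(b) If instead $X$ is uniform on the centered ball of radius $R_n$, where $R_n\to\infty$ and $R_n=o(n^{1/4})$, then $U_n=O_p(R_n)$ and $\beta_n(\alpha)\to\alpha$ for all $\alpha$.
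\end{proposition}

It remains to find the best noise. The uniform distribution on the centered ball of radius $R$ has second moment $w=dR^2/(d+2)$. With $w$ and $R$ so related, define
\begin{equation}\label{curve}
b_\alpha(w):=P\big(\chi^2_{d+2}(R^2)>c^2\big),\qquad\text{where $c\ge0$ solves}\quad P\big(\chi^2_d(c^2)\le R^2\big)=\alpha.
\end{equation}
Here $\chi^2_k(\lambda)$ is noncentral $\chi^2$ with $k$ degrees of freedom and noncentrality $\lambda$, and $c:=0$ if there is no solution. Let $\phi$, $\Phi$ and $z_\alpha$ be the density, distribution function and upper $\alpha$-quantile of $N(0,1)$.

\begin{proposition}\label{frontier}
Fix $\alpha\in(0,1)$. The function $(1-b_\alpha(w))/w$ has a unique maximizer $w_\alpha>0$.

(a) For every $w\ge0$, the minimum of $\liminf_n\beta_n(\alpha)$ over all regular rules with excess error at most $w$ is
\[
\beta^*_\alpha(w)=\begin{cases}b_\alpha(w)&\text{if }w\ge w_\alpha,\\ 1-(w/w_\alpha)\big(1-b_\alpha(w_\alpha)\big)&\text{if }w<w_\alpha.\end{cases}
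\]

(b) The dithered rule has $\beta_n(\alpha)\to\beta_\alpha^*(w)$ for the following noise. If $w\ge w_\alpha$, it is uniform on the centered ball with second moment $w$. If $w<w_\alpha$, it is uniform on the centered ball with second moment $w_\alpha$ with probability $w/w_\alpha$, and zero otherwise.

(c) Every regular rule has $\liminf_n\beta_n(\alpha)>\alpha$. As $w\to\infty$,
\[
\beta_\alpha^*(w)-\alpha\sim\phi(z_\alpha)\Big(\frac{d^3}{(d+2)w}\Big)^{1/2}.
\]

(d) If $\xi=2$ and $\nu=N(0,w)$, then $\beta_\nu(\alpha)-\alpha\sim\phi(z_\alpha)(2/(\pi w))^{1/2}$ as $w\to\infty$.
\end{proposition}

We note three consequences.
\begin{enumerate}
\item Since $\beta_\alpha^*(0)=1$, every regular rule that achieves the Cram\'er--Rao bound makes some estimator inconsistent that is consistent for fixed sizes. This applies to the rule of \citet{Hu2009}, whose Theorem 2.1 gives $U_n-G_n\to0$ in probability.
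\item No regular rule preserves all limit distributions. By Proposition \ref{dither}(b), however, all of them can be preserved with an allocation error that exceeds the order $n^{-1/2}$ by an arbitrarily slowly growing factor. In particular, with known stratum weights, the stratified mean is then still asymptotically normal with the variance of exact Neyman allocation.
\item Consider a regular two-group rule whose allocation error has a centered normal limit. As the permitted size inflation tends to zero, it needs asymptotically at least $6/\pi\approx1.91$ times the excess error of the optimal rule.
\end{enumerate}

For two groups and $c>0$, formula (\ref{curve}) reads
\[
b_\alpha(w)=\alpha+2\Phi(-c-R)+\frac{\phi(c-R)-\phi(c+R)}{R},
\]
where $R=(3w)^{1/2}$ and $\Phi(c+R)-\Phi(c-R)=\alpha$. At $\alpha=0.05$ we have $w_\alpha\approx0.004$, so the linear piece is very short. The values of $\beta_\alpha^*(w)$ at $w=0.1$, $0.6$, $1.4$ and $35$ are approximately $0.24$, $0.13$, $0.10$ and $0.06$.

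\section{Discussion}

Allocation variance is a standard criterion for comparing adaptive rules. Our results show what is given up by minimizing it. The sample sizes of an efficient rule reveal the estimation error, so using them to select among fixed-size procedures can defeat any fixed-size guarantee. Noise in the sizes restores the guarantee at the price given by Proposition \ref{frontier}.

These are worst-case statements. The tests that approach $\beta_n(\alpha)$ vary with the sample sizes on the scale $n^{1/2}$, and statistics that satisfy Anscombe's condition are unaffected. The guarantee matters for procedures whose dependence on the sample sizes is not understood. For three or more groups we have measured allocation error in the norm defined by $\Sigma$. For other losses, Propositions \ref{lower} and \ref{dither} still reduce the problem to minimizing (\ref{betanu}), but we have not identified the minimizer.

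\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition \ref{meaning}]
Choose $k_n\to\infty$ so that $A_n:=\{\min_sN_n^s\ge k_n\}$ has probability tending to one. If $N_n/n\to f$, also require $\lVert N_n/n-f\rVert\le1/k_n$ in $A_n$. Suppose $T_n\rightsquigarrow T$ for fixed sizes, let $C$ be closed, and put $F_n:=P(T_n\in C\mid Z_1,\ldots,Z_n)I\{A_n\}$. The portmanteau theorem, applied along maximizing sizes, gives $\limsup_n\max_mE_mF_n\le P(T\in C)$. Hence $\limsup_nP(T_n\in C)\le\bar\beta(\alpha)$ whenever $\alpha>P(T\in C)$. This proves the ``if'' statements.

If $\bar\beta(0+)>0$, there are tests along a subsequence whose levels tend to zero but whose expectations under the rule do not. Their rejection indicators, extended by zero off the subsequence, are a counterexample in (a). If $\bar\beta(\alpha)>\alpha$, take nearly optimal tests $F_n$ and increase them on each event $\{N_n=m\}$ until $E_mF_n=\alpha$. Their rejection indicators are Bernoulli$(\alpha)$ for all fixed sizes, but do not have this limit under the rule.
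\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}]
(a) Let $Q_j$ be the law of a unit with membership probabilities $q_j$, and $Q$ that of a unit with uniform membership. Then $Q_j\ge\epsilon Q$. Given a test $F$ with $E_mF\le\alpha$ for all $m$, let $F_i(z_1,\ldots,z_i)$ be its integral over the remaining arguments against $Q_{i+1}\otimes\cdots\otimes Q_n$. Put $V_i:=F_i(Z_1,\ldots,Z_i)$, so that $V_0\le\alpha$ and $V_n=F$. Also put
\[
a_i:=\frac{8\delta_i}{\epsilon^2(n-i+1)^{1/2}},\qquad J(x):=x\log(e/x).
\]
The function $J$ is increasing and concave on $[0,1]$, with $J(0)=0$. We first show that
\begin{equation}\label{onestep}
E(V_i\mid\mathcal F_{i-1})\le V_{i-1}+a_iJ(V_{i-1}).
\end{equation}

Condition on $\mathcal F_{i-1}$, put $k:=n-i+1$, and assume $\delta_i>0$, the other case being trivial. The function $r(y,s):=\xi(p_i^s-q_i^s)$ satisfies $|r|\le\delta_i$ and $\int r\,dQ=0$. Let $\tilde E$ denote expectation when unit $i$ has law $Q$ and each unit $j>i$ independently has law $Q_j$. Then
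\[
E(V_i\mid\mathcal F_{i-1})-V_{i-1}=\tilde E[F\,r(Z_i)],\qquad \epsilon\tilde EF\le V_{i-1}.
\]
Mark unit $i$, and mark each later unit independently with probability $\epsilon$. Draw marked units from $Q$, and an unmarked unit $j$ from $(Q_j-\epsilon Q)/(1-\epsilon)$. This realizes $\tilde E$. Given the marks, the marked units are iid and $F$ is symmetric in them. So $\tilde E[F\,r(Z_i)]=\tilde E[F\bar r]$, where $\bar r$ is the average of $r$ over the marked units.

Take $\lambda:=\epsilon k^{1/2}/(8\delta_i)$. When at least $\epsilon k/2$ units are marked, Hoeffding's lemma bounds the conditional mean of $e^{\lambda\bar r}$ by $e^{\epsilon/64}$. Fewer are marked with probability at most $e^{-\epsilon k/8}$, by Chernoff's bound, and $\lambda\bar r\le\epsilon k/8$ always. Hence $\tilde Ee^{\lambda\bar r}\le e^{1/64}+1\le e$. If $\tilde EF>0$, Jensen's inequality under the weight $F/\tilde EF$ gives
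\[
\lambda\tilde E[F\bar r]\le J(\tilde EF)\le\epsilon^{-1}J(\epsilon\tilde EF)\le\epsilon^{-1}J(V_{i-1}),
\]
and this is trivial if $\tilde EF=0$. This proves (\ref{onestep}).

The maps $\Gamma_a(x):=e(x/e)^{\exp(-a)}$, $a\ge0$, are increasing and concave on $[0,e]$. They satisfy $\Gamma_a(x)\ge x$, $\Gamma_a\circ\Gamma_{a'}=\Gamma_{a+a'}$ and $\partial_a\Gamma_a=J(\Gamma_a)$. Since $J$ increases on $[0,1]$, it follows that $\min\{1,x+aJ(x)\}\le\Gamma_a(x)$ for $x\in[0,1]$. Thus $E(V_i\mid\mathcal F_{i-1})\le\Gamma_{a_i}(V_{i-1})$.

Put $A_i:=8t/\epsilon^2-\sum_{j\le i}a_j$, and let $\tau$ be the last $i\le n$ with $A_i\ge0$. This is a stopping time because $a_i$ is $\mathcal F_{i-1}$-measurable. By Jensen's inequality, $\Gamma_{A_i}(V_i)$ stopped at $\tau$ is a nonnegative supermartingale. On $\{D_n\le t\}$ we have $\tau=n$, and its final value is at least $F$. Therefore $EF\le\Gamma_{A_0}(\alpha)+P(D_n>t)$.

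(b) Comparison with an integral gives $\sum_{i\le n}(i(n-i+1))^{-1/2}\le\pi$, and each fixed term tends to zero. So $ED_n=O(1)$ in the first case and $ED_n\to0$ in the second. Apply (a). In the first case let $\alpha\to0$ and then $t\to\infty$; in the second let $t\to0$.

(c) Put $\Delta_i:=\sum_{j\le i}(I\{S_j=1\}-1/2-Y_j)$ and $p_{i+1}^1:=1/2-\eta_{i+1}\operatorname{sign}(\Delta_i)$. Then
\[
E(\Delta_{i+1}^2\mid\mathcal F_i)=\Delta_i^2-2\eta_{i+1}|\Delta_i|+5/4,
\]
so $\sum_{i<n}\eta_{i+1}E|\Delta_i|\le5n/8$. For $1\le k\le n$, some $i\in[n-k,n-1]$ therefore has $E|\Delta_i|\le5n/(8k\eta_n)$. As $E(\Delta_n^2\mid\mathcal F_i)\le\Delta_i^2+5k/4$, we get
\[
E|\Delta_n|\le\frac{5n}{8k\eta_n}+(5k/4)^{1/2}.
\]
Take $k=\lceil an\rceil$ with $a>0$ arbitrarily small. Then $n^{-1/2}E|\Delta_n|\to0$ along any subsequence on which $n^{1/2}\eta_n\to\infty$, so the test $I\{|\Delta_n|\le\alpha n^{1/2}\}$ rejects with probability tending to one there. For fixed sizes, $\Delta_n$ is normal with variance $n$, so this test has level $\alpha$.
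\end{proof}

For the remaining proofs, we use the standard construction in which the $j$th unit of group $s$ receives the response $Y^s_{(j)}$, where the sequences $(Y^s_{(j)})_{j\ge1}$ are iid from $P^s$ and independent of each other and of all randomization. This does not change the law of the data. If $K_n$ is any random vector of $\xi$ sizes with $K_n^s/n\to f_s$ in probability for each $s$, Kolmogorov's maximal inequality and the central limit theorem give
\begin{equation}\label{anscombe}
n^{-1/2}\sum_{s}\sum_{j\le K_n^s}\psi(Y^s_{(j)},s)=G_n^*+o_p(1),\qquad G_n^*\rightsquigarrow\gamma,
\end{equation}
where $G_n^*$ is the same sum with $K_n^s$ replaced by $\lfloor nf_s\rfloor$. Also, for a random variable $\zeta\ge0$, put
\[
\Psi(\zeta):=\int_0^\infty\min\{\alpha,P(\zeta>t)\}\,dt.
\]
Let $G\sim\gamma$, and let $\nu_0:=1-\int v$ be the singular mass of $\nu$. We have $P(v(u-G)>t)=\gamma(u-L_t)$, and the integral of this over $u$ and $t$ is $\int v$. So (\ref{betanu}) is equivalent to
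\begin{equation}\label{choquet}
\beta_\nu(\alpha)=\nu_0+\int_{\mathbb R^d}\Psi\big(v(u-G)\big)\,du.
\end{equation}

\begin{proof}[Proof of Proposition \ref{lower}]
(a) Under either condition $U_n$ is tight. Hence $N_n/n\to f$ in probability, and $G_n\rightsquigarrow\gamma$ by (\ref{anscombe}). By the law of large numbers, $n^{-1}\sum_i\psi(Z_i)\psi(Z_i)^T$ tends to the identity in probability, and $\max_i\lVert\psi(Z_i)\rVert=o_p(n^{1/2})$. We have $\log(1+\tanh x)=x-x^2/2+O(x^4)$ as $x\to0$, and the normalizing constants of the perturbed laws are $1+o(1/n)$ by dominated convergence. The membership probabilities cancel from the likelihood ratio of the perturbed to the original experiment. Its logarithm is therefore $h^TG_n-\lVert h\rVert^2/2+o_p(1)$.

If $(U_n-G_n,G_n)\rightsquigarrow\nu\otimes\gamma$, Le Cam's third lemma shows that the perturbation only shifts the second component by $h$. So the rule is regular. Conversely, let the rule be regular and let $(U,G)$ be any subsequential limit of $(U_n,G_n)$. The third lemma gives, for all $a,h\in\mathbb R^d$,
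\[
E\exp\big(\mathrm ia^T(U-h)+h^TG-h^Th/2\big)=Ee^{\mathrm ia^TU}.
\]
The left side is entire in $h$, so we may put $h=\mathrm i(a'-a)$ with $a'\in\mathbb R^d$. This yields
\[
E\exp\big(\mathrm ia^T(U-G)+\mathrm ia'^TG\big)=\big(e^{\lVert a\rVert^2/2}Ee^{\mathrm ia^TU}\big)\,e^{-\lVert a'\rVert^2/2}.
\]
Thus $U-G$ is independent of $G$, and its law $\nu$ does not depend on the subsequence. The formula for the excess error follows.

(b) We first construct a test in the limit. For each $u\in\mathbb R^d$, order the points $x\in\mathbb R^d$ by the value of $v(u-x)$, breaking ties by the first coordinate of $x$. Let $A'_u$ be the set of $x$ for which the points ranked at least as high as $x$ have $\gamma$-measure at most $\alpha$. Then $\{(u,x):x\in A'_u\}$ is Borel and $\gamma(A'_u)=\alpha$. Since $A'_u$ and $u-L_t$ are nested,
\[
\gamma\big(A'_u\cap(u-L_t)\big)=\min\{\alpha,\gamma(u-L_t)\}.
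\]
Let $H$ be a Lebesgue-null Borel set carrying the singular part of $\nu$, and put
\[
A:=\{(u,x):x\in A'_u\text{ or }u-x\in H\}.
\]
Every section $A_u$ has $\gamma$-measure $\alpha$. Splitting $\nu$ into its two parts and using (\ref{choquet}),
\[
P\big((U,G)\in A\big)=\nu_0+\int\!\!\int_{A'_u}v(u-x)\,d\gamma(x)\,du=\beta_\nu(\alpha).
\]

Fix $\epsilon>0$ and a compact $C\subset A$ with $P((U,G)\in C)\ge\beta_\nu(\alpha)-\epsilon$. Let $C^\eta$ be the closed $\eta$-neighborhood of $C$, and let $F_{n,\eta}:=I\{(U_n,G_n)\in C^\eta\}$. This is a test, and $\liminf_nEF_{n,\eta}\ge\beta_\nu(\alpha)-\epsilon$ for every $\eta>0$.

We claim that for some $\eta>0$, $\max_mE_mF_{n,\eta}\le\alpha+\epsilon$ for all large $n$. If not, there are $\eta_j\to0$, $n_j\to\infty$ and sizes $m_j$ with $E_{m_j}F_{n_j,\eta_j}>\alpha+\epsilon$. Under these sizes $U_{n_j}$ is nonrandom and bounded, so along a subsequence it tends to some $u$, while $G_{n_j}\rightsquigarrow\gamma$ by (\ref{anscombe}). The portmanteau theorem gives $\alpha+\epsilon\le\gamma((C^\eta)_u)$ for every $\eta>0$. Letting $\eta\to0$ gives $\alpha+\epsilon\le\gamma(C_u)\le\alpha$, a contradiction.

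For this $\eta$, the test $\alpha F_{n,\eta}/(\alpha+\epsilon)$ eventually has level $\alpha$ for all fixed sizes. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dither}]
We have $\tilde f-f=O_p(n^{-3/8})$, so the sizes prescribed in step 2 are $nf_s-n^{3/4}f_s+O_p(n^{5/8})$. Define
\[
\hat G_n:=n^{1/2}\Sigma^{-1/2}(\hat f-f),\qquad \hat A_n:=\Sigma^{-1/2}\hat\Sigma^{1/2},
\]
taking them to be zero and the identity if step 1 or 2 fails or $\hat\Sigma$ is singular. The delta method and the argument for (\ref{anscombe}) give $\hat G_n=G_n^*+o_p(1)$, and $\hat A_n$ tends to the identity in probability. In both (a) and (b), $X=o_p(n^{1/4})$, so the sizes prescribed in step 3 are $nf_s+o_p(n^{3/4})$. Hence all steps are possible with probability tending to one. When they are,
\begin{equation}\label{sizes}
N_n=m_n(\hat G_n+\hat A_nX),\qquad\text{where } m_n(u):=\lfloor nf+n^{1/2}\Sigma^{1/2}u\rfloor.
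\end{equation}

Let $F$ be a test with $E_mF\le\alpha$ for all $m$. Let $F_{[m]}$ be its value on the units $(Y^s_{(j)},s)$ with $j\le m^s$, and put $F_{[m]}:=0$ if $m$ is not a valid vector of sizes. Then $0\le F_{[m]}\le1$ and $EF_{[m]}\le\alpha$. For any $\zeta\ge0$, it follows that
\[
E[F_{[m]}\zeta]=\int_0^\infty E[F_{[m]}I\{\zeta>t\}]\,dt\le\Psi(\zeta).
\]
The variables $F_{[m]}$, $\hat G_n$ and $\hat A_n$ are functions of the response sequences, which are independent of $X$. Given these sequences, the law of $\hat G_n+\hat A_nX$ has singular mass $\nu_0$ and absolutely continuous part
\[
\zeta_n(u):=v\big(\hat A_n^{-1}(u-\hat G_n)\big)\big/|\det\hat A_n|.
\]
By (\ref{sizes}), $EF\le\nu_0+\int E[F_{[m_n(u)]}\zeta_n(u)]\,du+o(1)$, uniformly in $F$. Therefore
\begin{equation}\label{upper}
\beta_n(\alpha)\le\nu_0+\int\Psi(\zeta_n(u))\,du+o(1).
\end{equation}
Note that $\Psi(\zeta)$ depends only on the law of $\zeta$, and that $|\Psi(\zeta)-\Psi(\zeta')|\le E|\zeta-\zeta'|$.

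(a) By (\ref{anscombe}) and (\ref{sizes}), $(U_n-G_n,G_n)=(X,G_n^*)+o_p(1)$. So the rule is regular with noise $\nu$, and Proposition \ref{lower}(b) gives the lower bound. To evaluate (\ref{upper}), we may assume by Skorokhod's representation that $\hat G_n\to G$ and that $\hat A_n$ tends to the identity, almost surely. Invertible affine changes of variable act continuously on $L^1(\mathbb R^d)$, so $\int|\zeta_n(u)-v(u-G)|\,du\to0$ almost surely. This integral is at most $2$, so its mean also tends to zero. The right side of (\ref{upper}) thus converges to (\ref{choquet}).

(b) The order of $U_n$ follows from (\ref{sizes}). Now $v=v_n$ is the uniform density on the ball of radius $R_n$, and $\nu_0=0$. Rescaling by $R_n$ and using $\hat G_n/R_n\to0$ in probability gives $E\int|\zeta_n(u)-v_n(u)|\,du\to0$. Since $v_n(u)$ is nonrandom, $\Psi(v_n(u))=\alpha v_n(u)$. So the right side of (\ref{upper}) tends to $\alpha$.
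\end{proof}

\begin{proof}[Proof of Proposition \ref{frontier}]
Write $|\cdot|$ for Lebesgue measure and $B_R$ for the centered ball of radius $R$. Put $K(0):=0$ and
\[
K(R):=|B_R|^{-1}\int\big(\gamma(u-B_R)-\alpha\big)_+\,du.
\]
By (\ref{betanu}), uniform noise on $B_R$ has $\beta_\nu(\alpha)=1-K(R)$.

\emph{Reduction to balls.} Let $\phi_d$ be the density of $\gamma$. Riesz's rearrangement inequality \citep[Theorem 3.7]{Lieb2001} implies that $\int_D\int_L\phi_d(u-x)\,dx\,du$ does not decrease when sets $D,L$ of finite measure are replaced by the centered balls $D^*,L^*$ of the same measures. Take $L=L_t$, write $L^*=B_{R_t}$, and take $D=\{u:\gamma(u-L)>\alpha\}$, which has measure at most $|L|/\alpha$. Then
\[
\int\big(\gamma(u-L_t)-\alpha\big)_+du=\int_D\big(\gamma(u-L)-\alpha\big)\,du\le\int_{D^*}\big(\gamma(u-L^*)-\alpha\big)\,du\le|L_t|K(R_t).
\]
Also $\int_{L_t}\lVert x\rVert^2dx\ge|L_t|\,dR_t^2/(d+2)$, since the centered ball minimizes the second moment for a given volume. Let $\mathsf R$ be a random radius that equals $0$ with probability $\nu_0$ and $R_t$ with weight $|L_t|\,dt$; these weights add to one. Integrating over $t$,
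\begin{equation}\label{balls}
1-\beta_\nu(\alpha)\le EK(\mathsf R),\qquad \frac{d}{d+2}E\mathsf R^2\le\int\lVert x\rVert^2d\nu(x).
\end{equation}
Both are equalities if every $L_t$ is a centered ball or empty, and the singular part of $\nu$ is concentrated at zero.

\emph{Evaluation of $K$.} Let $\Pi_k(a,r):=P(\chi^2_k(a^2)\le r^2)$, and let $\mathcal I_\mu$ be the modified Bessel function of the first kind. The standard formulas for the noncentral $\chi^2$ distribution give
\begin{equation}\label{marcum}
\begin{aligned}
\partial_r\Pi_k(a,r)&=a(r/a)^{k/2}e^{-(a^2+r^2)/2}\,\mathcal I_{k/2-1}(ar),\\
\partial_a\Pi_k(a,r)&=-a(r/a)^{k/2}e^{-(a^2+r^2)/2}\,\mathcal I_{k/2}(ar).
\end{aligned}
\end{equation}
In particular, $\gamma(u-B_R)=\Pi_d(\lVert u\rVert,R)$ decreases strictly in $\lVert u\rVert$. Let $R_*$ solve $\Pi_d(0,R_*)=\alpha$. For $R\le R_*$ we have $K(R)=0$ and $c=0$. For $R>R_*$, there is a unique $c=c(R)>0$ with $\Pi_d(c,R)=\alpha$. Polar coordinates, integration by parts and (\ref{marcum}) give
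\begin{align*}
K(R)&=R^{-d}\int_0^c a^d\big(-\partial_a\Pi_d(a,R)\big)\,da\\
&=\int_0^c a(a/R)^{d/2}e^{-(a^2+R^2)/2}\,\mathcal I_{d/2}(aR)\,da=\Pi_{d+2}(R,c).
\end{align*}
Thus $K(R)=1-b_\alpha(w)$ for $w=dR^2/(d+2)$.

For $R>R_*$, put $z:=cR$ and $\kappa=\kappa(z):=\mathcal I_{d/2-1}(z)/\mathcal I_{d/2}(z)$. Implicit differentiation using (\ref{marcum}) gives $c'(R)=\kappa$. The recurrence
\begin{equation}\label{recurrence}
\mathcal I_{d/2-1}(z)-\mathcal I_{d/2+1}(z)=(d/z)\,\mathcal I_{d/2}(z)
\end{equation}
and (\ref{marcum}) then give
\begin{equation}\label{slope}
\ell(R):=K'(R)/R=d\,R^{-d-2}\,z^{d/2}\,\mathcal I_{d/2}(z)\,e^{-(c^2+R^2)/2}>0.
\end{equation}
This tends to zero as $R\downarrow R_*$, because $c\to0$.

As $a\to\infty$, $(\chi_k^2(a^2))^{1/2}-a\rightsquigarrow N(0,1)$. So as $R\to\infty$, we have $c-R\to z_\alpha$ and $K(R)\uparrow1-\alpha$. Since $\mathcal I_{d/2}(z)\sim e^z(2\pi z)^{-1/2}$, (\ref{slope}) gives $K'(R)\sim d\,\phi(z_\alpha)/R^2$. Hence $\ell(R)\to0$ and
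\begin{equation}\label{tail}
1-\alpha-K(R)\sim d\,\phi(z_\alpha)/R.
\end{equation}

\emph{Shape of the curve.} We show that $\ell$ first increases and then decreases, both strictly. From $(z^{d/2}\mathcal I_{d/2})'=z^{d/2}\mathcal I_{d/2-1}$ and $z'(R)=c+R\kappa>0$,
\[
R\,\ell'(R)/\ell(R)=\Lambda(R)-(d+2),\qquad \Lambda(R):=R^2(\kappa^2-1)=\frac Rc\,y(z),
\]
where $y(z):=z(\kappa(z)^2-1)$. As $\ell$ is positive and vanishes at both ends of $(R_*,\infty)$, it suffices to prove that $\Lambda'<0$ wherever $\Lambda=d+2$.

First, $y$ is decreasing. The Bessel derivative formulas give $\kappa'(z)=1-\kappa^2+(d-1)\kappa/z$, and hence
\[
y'=-2\kappa\,(y-y_0),\qquad y_0:=\tfrac12\big((2d-1)\kappa-1/\kappa\big).
\]
If $\omega$ is uniform on the unit sphere of $\mathbb R^d$, then $1/\kappa$ is the derivative of the convex function $z\mapsto\log Ee^{z\omega_1}$. So $\kappa$ and $y_0$ are nonincreasing, and $(y-y_0)'\ge-2\kappa(y-y_0)$. As $z\to0$, $\kappa\sim d/z$, so $y-y_0\sim d/(2z)>0$. The differential inequality keeps $y-y_0$ positive for all $z>0$, and so $y'<0$.

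Second, we use Tur\'an's inequality $\mathcal I_\mu^2>\mathcal I_{\mu-1}\mathcal I_{\mu+1}$ on $(0,\infty)$, valid for $\mu>0$; see \citet{Baricz2010}. With (\ref{recurrence}) it gives $\kappa^2-1<d\kappa/z$. At a point where $\Lambda=d+2$, this implies $\kappa R^2>z$. Therefore $(c/R)'=(\kappa R^2-z)/R^3>0$ there. Both factors $R/c$ and $y(z)$ are then positive with negative derivatives in $R$, so $\Lambda'<0$, as required.

Now put $H(w):=1-b_\alpha(w)$. This function is bounded, continuously differentiable and zero near $0$. Beyond that initial interval, its derivative is a positive constant times $\ell(R)$. So for some $w_1$ it is convex on $[0,w_1]$ and strictly concave on $[w_1,\infty)$. Accordingly, $wH'(w)-H(w)$ is nonnegative on $[0,w_1]$, positive at $w_1$, and strictly decreasing afterwards. It becomes negative because $H(w)/w\to0$. Hence $H(w)/w$ has a unique maximizer $w_\alpha>w_1$, and $H'(w_\alpha)=H(w_\alpha)/w_\alpha$. It follows that $1-\beta^*_\alpha$ is a nondecreasing concave majorant of $H$.

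(a), (b) For a regular rule with excess error at most $w$, (\ref{balls}) and Jensen's inequality give $1-\beta_\nu(\alpha)\le1-\beta_\alpha^*(w)$. Proposition \ref{lower} then gives $\liminf_n\beta_n(\alpha)\ge\beta^*_\alpha(w)$. The noise described in (b) has second moment $w$ and gives equality in (\ref{balls}), so $\beta_\nu(\alpha)=\beta_\alpha^*(w)$ for it. Apply Proposition \ref{dither}(a).

(c) Since $K<1-\alpha$ everywhere, (\ref{balls}) gives $\beta_\nu(\alpha)>\alpha$ for every $\nu$. The expansion is (\ref{tail}) with $R^2=(d+2)w/d$.

(d) Here equality holds in (\ref{balls}), and $\mathsf R$ has density $2r|v'(r)|$ on $r>0$. That is, $\mathsf R$ is distributed as $w^{1/2}\chi_3$. By (\ref{tail}), $R(1-\alpha-K(R))$ is bounded and tends to $\phi(z_\alpha)$. Dominated convergence gives
\[
w^{1/2}\big(\beta_\nu(\alpha)-\alpha\big)\to\phi(z_\alpha)E(1/\chi_3)=\phi(z_\alpha)(2/\pi)^{1/2}.\qedhere
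\]
\end{proof}

\end{document}
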